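# FINITE SAMPLE EFFECTS IN DENOISING SCORE MATCHING AT EVERY NOISE LEVEL: AN OPERATOR RIDGE AND ITS RANGE OF VALIDITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A wide network trained by denoising score matching on $P$ samples learns a systematically distorted score. A recent replica calculation predicts its pointwise mean and variance to leading order in the noise level. We prove a non-asymptotic theory for every noise level, every data distribution and every bounded continuous kernel. The scalar effective ridge becomes an operator on the cloud of noisy copies of each sample. We bound the errors through an explicit overlap between clouds, and for the posterior variance the bound is two-sided. For inner-product kernels, concentrated high-dimensional data and polynomially many samples, the posterior variance prediction remains accurate whenever the ridge is much larger than $1/P$. This threshold is sharp: at a ridge of order $1/P$ the prediction can fail even for uniform data on the sphere.

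## 1 INTRODUCTION

In denoising score matching (DSM), one clean sample constrains the network on a whole Gaussian cloud of inputs. Anonymous (2026) studies the resulting ensemble of wide networks when the clouds are very small. There the mean score is a smoothed population score plus a bias $\frac12\nabla\log(\kappa^2+R_x)$, where $\kappa^2$ is the ridge and $R_x$ the local posterior variance. The derivation uses replicas, a Gaussian-equivalence ansatz and an expansion in the noise variance $\beta$. It gives no bound on the error of the ansatz and leaves finite noise open.

We remove the expansion and the ansatz. At finite noise each sample is an observation of possibly infinite rank, so the local uncertainty is an operator on its cloud. We find the equations that this operator determines and prove when they are accurate.

### 1.1 MAIN CONTRIBUTIONS

- **Mean and variance at every noise level.** Theorems 1 and 2 bound the errors for the mean, the posterior variance and the variance across datasets. The last is absent at leading order in $\beta$. No density, moment or concentration assumption is made on the data.
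- **A proof of the score bias.** Corollary 3 recovers the small-noise formula with an error bound in score units.
- **A sharp ridge threshold.** Theorem 4 reaches $\kappa^2\gg1/P$, where the network fits a diverging number of directions in each cloud. At $\kappa^2\asymp1/P$ the theory can fail because different clouds impose redundant constraints on derivatives.

## 2 RELATED WORK

**Solvable models of DSM.** The closest work is Anonymous (2026). Wang et al. (2026) obtain pointwise equivalents for linear denoisers, and George et al. (2025) obtain learning curves for random features. Latourelle-Vigeant et al. (2026) treat inner-product kernels rigorously for $P\asymp d$ and log-Sobolev data. They identify self-induced regularization on clouds and a collapse to the pure-noise denoiser, and both ideas enter Appendix B. Urfin et al. (2026) compute bias and variance for $P\asymp d$, and Gram spectra for polynomial $P$. These risk formulas come from linearizing the kernel. Ours retain the nonlinear part of the learned score.

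**Self-consistent ridges.** In supervised regression, an input-dependent ridge goes back to the variational replica method of Malzahn & Opper (2001). Constant-ridge formulas (Canatar et al., 2021) have been proved under feature concentration (Cheng & Montanari, 2024; Misiakiewicz & Saeed, 2024). For data augmentation, Morisset et al. (2026) replace the scalar by a $2\times2$ matrix, assuming Lipschitz concentration and proportionally many features. Algebraically, our equation (3) is that of an operator-valued free compound Poisson law (Speicher, 1998).

**Proof techniques.** Lemma 2 extends an exchangeability argument of Mourtada & Rosasco (2022) to tensor powers. Lemma 4 uses geodesic convexity, as in covariance estimation (Wiesel, 2012). Treating high degrees as a ridge follows El Karoui (2010) and Ghorbani et al. (2021). Iterating a Sobolev-type inequality on derivatives follows Adamczak & Wolff (2015). Leave-one-out identities and differentiation in a penalty are standard.

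## 3 SETUP

**Data and forward process.** The training set $D=(x^{(1)},\dots,x^{(P)})$, $P\ge2$, is i.i.d. from a probability measure $\mu$ on $\mathbb R^d$. Fix $\beta\ge0$. Let $x_\epsilon=x+\sqrt\beta\,\epsilon$ with $\epsilon\sim\gamma=\mathcal N(0,I_d)$, and let $\mu_\beta$ be its law. In expectations, $x,z\sim\mu$ and $y,y'\sim\mu_\beta$ are fresh independent samples. We write $\|\cdot\|_p$ for the norm of $L^p(\mu_\beta)$.

**Score model.** The $d$ outputs have independent centered Gaussian process priors with a continuous kernel $K$. The loss is $\frac1{2\kappa^2}\sum_n\mathbb E_\epsilon|\epsilon-f(x^{(n)}_\epsilon)|^2$, and the learned score is $-f/\sqrt\beta$.

Let $\mathcal H$ be the reproducing kernel Hilbert space of $K$, and let $\varphi_y=K(\cdot,y)$. Restriction to a cloud is the map
$$E_x:\mathcal H\to L^2(\gamma),\qquad (E_xf)(\epsilon)=f(x_\epsilon).$$
The posterior of $f_i$ is Gaussian. Its covariance operator and mean are
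$$G=\Big(I+\kappa^{-2}\sum_nE_{x^{(n)}}^*E_{x^{(n)}}\Big)^{-1},\qquad \bar f_i=\kappa^{-2}G\sum_nE_{x^{(n)}}^*\epsilon_i.\tag{1}$$
Write $g(y,y')=\langle\varphi_y,G\varphi_{y'}\rangle$ and $g_x=E_xGE_x^*$. Thus $g_x$ is the integral operator with kernel $g(x_\epsilon,x_{\epsilon'})$. We use the same convention for $H$ and $V_i$ below. The ensemble has mean $\mathbb E_D\bar f_i(y)$ and variance $\mathbb E_Dg(y,y)+\operatorname{Var}_D\bar f_i(y)$.

**The small-noise baseline.** Suppose $\mu$ has density $p$. With the pointwise form of its ridge, Anonymous (2026) predicts the variance $R_y=h(y,y)$ and the mean score
$$s_i^*(y)=\frac P{\kappa^2}\int h(y,x)\Big[\partial_i\log p(x)+\tfrac12\partial_i\log(\kappa^2+R_x)\Big]d\mu(x),\tag{2}$$
where $h=(K^{-1}+P/(\kappa^2+R_x))^{-1}$ on $L^2(\mu)$.

## 4 MAIN RESULTS

Except in Section 4.3, we assume $K(y,y)\le L\kappa^2$ for all $y$. The letter $C$ denotes constants bounded by a universal polynomial in $L$.

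### 4.1 OPERATOR RIDGE, MEAN, AND VARIANCE

**The self-consistent equations.** Define $H$, $m_i$ and $V_i$ by
$$H^{-1}=I+P\,\mathbb E T_x,\qquad T_x=E_x^*(\kappa^2+h_x)^{-1}E_x,\tag{3}$$
$$m_i=PH\,\mathbb E\big[E_x^*(\kappa^2+h_x)^{-1}\epsilon_i\big],\tag{4}$$
$$V_i=PH\,\mathbb E\big[\Psi_{x,i}\Psi_{x,i}^*+T_xV_iT_x\big]H,\qquad \Psi_{x,i}=E_x^*(\kappa^2+h_x)^{-1}(\epsilon_i-E_xm_i).\tag{5}$$
Equations (3) and (5) have unique positive solutions, and iteration converges geometrically (Appendix A.2). We call $\kappa^2+h_x$ the *operator ridge*.

**The overlap.** Let $U=(I+P\kappa^{-2}\mathbb E\varphi_y\varphi_y^*)^{-1}$ and $U(y,y')=\langle\varphi_y,U\varphi_{y'}\rangle$. This kernel replaces each eigenvalue $\lambda$ of $K$ on $L^2(\mu_\beta)$ by $\lambda/(1+P\lambda/\kappa^2)$. Set
$$\eta=\frac1P+\frac P{\kappa^8}\,\mathbb E_{x,z}\big(\mathbb E_{\epsilon,\epsilon'}U(x_\epsilon,z_{\epsilon'})^2\big)^2,\qquad \eta_*=\frac1P+\frac P{\kappa^8}\,\mathbb E\,U(y,y')^4.\tag{6}$$
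Then $\eta\le\eta_*\le1+L^3$. For a nonempty set $\mathcal I$ of output coordinates, let $\operatorname{avg}$ denote the average over $i\in\mathcal I$, and put
$$\omega_{\mathcal I}=\sup_{0\le w\le1,\ \mathbb Ew\le\eta}\mathbb E\big[w(x)\operatorname{avg}\|E_xm_i\|^2\big],\qquad \delta_{\mathcal I}=\eta+\min\Big\{\omega_{\mathcal I},\frac{P\eta}{|\mathcal I|}\Big\}.\tag{7}$$
So $\omega_{\mathcal I}$ is the largest squared mass of the prediction on a fraction $\eta$ of the data. For one coordinate, $\delta_{\{i\}}\le\eta+\min\{\eta\|m_i\|_\infty^2,\sqrt\eta\|m_i\|_4^2\}$. For all coordinates together, $\delta_{\mathcal I}\le(1+P/d)\eta$.

**Theorem 1 (Mean).** *For every $\mu$, $\beta$, $P$ and $\mathcal I$,*
$$\operatorname{avg}\|\mathbb E_D\bar f_i-m_i\|_2^2\le C\delta_{\mathcal I}.$$

**Theorem 2 (Variance).** *(a) Let $\mathcal E=\kappa^{-4}\mathbb E(\operatorname{tr}g_x-\operatorname{tr}h_x)^2$ be the error in the cloud-averaged posterior variance. Then*
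$$\eta/C\le\mathcal E+1/P\le C\eta,\qquad \mathcal E\le\kappa^{-4}\,\mathbb E\big(g(y,y)-h(y,y)\big)^2\le C\sqrt{\eta\eta_*}.$$
*The lower bounds hold with any deterministic prediction in place of $h$.*

*(b) The variance across datasets satisfies*
$$\mathbb E_y\big|\operatorname{avg}\big[\operatorname{Var}_D\bar f_i(y)-v_i(y,y)\big]\big|\le C\delta_{\mathcal I}^{1/4}\sqrt{\log P}.$$

Thus, for bounded $L$ and $P\to\infty$, equation (3) predicts $g(y,y)/\kappa^2$ in mean square if and only if $\eta\to0$. Otherwise no deterministic function does.

Both theorems also hold for one network shared across noise levels $\beta\sim\pi$. Take $(x_\epsilon,\beta)$ as the input and replace $L^2(\gamma)$ by $L^2(\gamma\otimes\pi)$. The proofs are unchanged.

### 4.2 SMALL NOISE AND THE SCALAR RIDGE

At $\beta=0$ we have $T_x=\varphi_x\varphi_x^*/(\kappa^2+R_x)$, so (3) is the equation for $h$ in (2).

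**Corollary 3.** *Suppose $y\mapsto\varphi_y$ is $C^1$ with $\|\partial_i\varphi_y\|\le\kappa\Lambda$. Suppose $p$ is positive and $C^1$ with $\nabla p\in L^1$. Then $s_i^0=\lim_{\beta\to0}\mathbb E_D[-\bar f_i/\sqrt\beta]$ exists and, with $\eta$ and the norms evaluated at $\beta=0$,*
$$\|s_i^0-s_i^*\|_2\le C\eta^{1/4}\big(\Lambda+\|s_i^*\|_4\big).$$

### 4.3 VANISHING RIDGE

We now let $K/\kappa^2$ diverge. Fix $a\ge2$ and coefficients $0<\alpha_n\le a^{n+1}/n!$, and take
$$K(y,y')=\sum_{n\ge0}\alpha_n(y\cdot y'/d)^n.$$
Assume that $\mu$ is centered and supported in $\{d/a\le|x|^2\le ad\}$. Assume also the Poincaré inequality $\operatorname{Var}_\mu u\le a\,\mathbb E_\mu|\nabla u|^2$. Let $1/a\le\beta\le a$ and $P\le d^a$. Here $C$ depends only on $a$ and $(\alpha_n)$, and $d$ is sufficiently large in terms of them.

**Theorem 4 (Ridge threshold).** *(a) For $1/P\le\kappa^2\le1$,*
$$\mathbb E|g(y,y)-h(y,y)|\le C/\sqrt{P\kappa^2}.$$

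*(b) In the same range, $\|\mathbb E_D\bar f_i-m_i\|_2^2\le C\kappa^{-6}P^{-1/2}$ for every $i$. If $\mu$ is symmetric and $P\ge d$, this error is also at most $Cd^{-1/8}$, uniformly in $\kappa$.*

*(c) Let $\mu$ be uniform on the sphere of radius $\sqrt d$, with $4\mid d$ and $P=3d/4$. Let $\beta>0$ be a sufficiently small absolute constant. Take $\alpha_2=1$, $\alpha_n=\beta/n!$ for $n\ne2$, and $\kappa^2=\beta^2/P$. Then for every training set on the sphere,*
$$\mathbb E_y\,g(y,y)\ge1/43,\qquad \mathbb E_y\,h(y,y)\le1/100.$$

The condition $P\kappa^2\to\infty$ therefore cannot be weakened to $P\kappa^2$ being bounded below.

## 5 DERIVATION SKETCH

**Fluctuations and stability.** Removing one cloud bounds the fluctuations of $g_x$ by an expression of degree four in $G$. The inequality $\mathbb EG^{\otimes4}\preceq CU^{\otimes4}$ turns this into $\eta$. The averaged covariance then nearly solves (3), and convexity places it near $H$. These steps use only an operator norm bound on each observation, which allows the small ridges of Theorem 4.

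**Redundant constraints.** For a quadratic function $y\cdot My$, the cloud at $x$ reveals the vector $Mx$. Equation (3) effectively counts $Pd$ constraints on about $d^2/2$ unknowns. However, $z\cdot Mx=x\cdot Mz$ for every pair of samples, so about $P^2/2$ constraints are redundant. This causes the failure in Theorem 4(c).

## 6 APPLICATION TO THE ERF NETWORK

The experiments of Anonymous (2026) use the kernel
$$K(y,y')=\frac{2c}\pi\arcsin(\hat y\cdot\hat y'),\qquad \hat y=\frac{\sqrt2\,y}{\sqrt{d+2|y|^2}},$$
for which $L=c/\kappa^2$.

**Proposition 5.** *Write $x=(x_\parallel,x_\perp)\in\mathbb R^k\times\mathbb R^{d-k}$. Suppose $\mathbb E(v\cdot x_\perp)^4\le B^2|v|^4$ for all $v$. The law of $x_\parallel$ and its dependence on $x_\perp$ are arbitrary. Then*
$$\eta_*\le C\big(3^kP^{-1/(2k+1)}+(B+\beta)^4P/d^2\big).$$

All seven synthetic families of that paper satisfy this with $k=1$, including the Student profiles with no fourth moment. For $P\asymp d$ and fixed $L,k,B,\beta$, the errors in Theorems 1 and 2, averaged over all coordinates, decay polynomially in $d$.

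## 7 DISCUSSION

The scalar ridge and the score bias are the small-noise limit of one operator on each cloud. This description extends to every noise level when clouds overlap weakly, and for inner-product kernels it extends to all ridges $\kappa^2\gg1/P$.

**Limitations and future directions.** Errors are integrated over the probe, so a particular probe in a rare region is not controlled. We treat the pointwise ridge and not its fibre-averaged variant. The constants are too large to certify experiments at $d=64$. Our necessity statements concern the posterior variance, and we do not claim that the other rates are optimal. Training dynamics, feature learning and reverse sampling are not treated.

## A FULL DERIVATION OF THE MEAN AND VARIANCE BOUNDS

### A.1 NOTATION AND STANDING ASSUMPTIONS

**General model.** Lemmas 1–5 concern any measurable family $\Phi_x:\mathcal H\to L^2(\gamma)$ with $\|\Phi_x\|^2\le L$ and $\sup_x\|\Phi_x\|_{\rm HS}<\infty$. Their constants do not depend on the Hilbert–Schmidt bound. We often omit the subscript $x$. Put
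$$A=\Phi^*\Phi,\quad \bar A=\mathbb EA,\quad W=I+P\bar A,\quad U=W^{-1},\quad \theta=\frac L{1+L},\quad \|X\|_W=\|W^{1/2}XW^{1/2}\|_{\rm HS}.$$

**Removing a sample.** Let $G_n=(I+\sum_{k\le n}A_{x^{(k)}})^{-1}$, $G=G_P$, $G'=G_{P-1}$ and $\bar G=\mathbb EG'$. Put $\hat\Gamma=(1+\Phi G'\Phi^*)^{-1}$. With $x=x^{(P)}$, the Woodbury identity gives
$$\begin{gathered}G\Phi^*=G'\Phi^*\hat\Gamma,\qquad G'-G=G'\Phi^*\hat\Gamma\Phi G'\preceq G'AG',\\ G'\preceq(1+L)G,\qquad G'AG'\preceq(1+L)^2GAG.\end{gathered}\tag{8}$$
The same relations hold for every pair $G_n,G_{n+1}$.

**Tensors.** Identify Hilbert–Schmidt operators with $\mathcal H^{\otimes2}$. For a random $Y\succeq0$ with $\mathbb E(\operatorname{tr}Y)^2<\infty$, let $M_Y=\mathbb E\,Y\otimes Y\in\mathcal H^{\otimes4}$. For independent $Y,Y'$ and a fixed self-adjoint $Z$,
$$\mathbb E(\operatorname{tr}YZY'Z)^2=\langle M_Y,Z^{\otimes4}M_{Y'}\rangle.\tag{9}$$
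When $Y$ and $Y'$ have the same law, this is increasing in $Z\succeq0$. Set $\tau_Y=\langle M_Y,U^{\otimes4}M_Y\rangle$ and $\eta=1/P+P\tau_A$.

**Bounded kernels.** Replacing $(K,\kappa)$ by $(K/\kappa^2,1)$ preserves the functions $\bar f_i,m_i,v_i$ and divides $g,h$ by $\kappa^2$. Outside Appendix B we therefore take $\kappa=1$ and $\Phi_x=E_x$. Then $\operatorname{tr}A\le L$, $\|f\|_2^2\le\|W^{1/2}f\|^2/P$, and $\eta$ agrees with (6). Jensen's inequality gives $\eta\le\eta_*$. Also $P\,\mathbb EU(y,y')^4\le L^2P\operatorname{tr}[(\bar AU)^2]\le L^3$.

### A.2 THE FIXED POINT

For $Z\succeq0$, let $T(Z)=\Phi^*(1+\Phi Z\Phi^*)^{-1}\Phi$ and $\mathcal F(Z)=(I+P\,\mathbb ET(Z))^{-1}$. Then $U\preceq\mathcal F(Z)\preceq I$. If $Z\preceq I$, then also $\mathcal F(Z)\preceq(1+L)U$. Let $\operatorname{dist}(Z,Z')$ be the least $r\ge0$ with $Z\preceq(1+r)Z'$ and $Z'\preceq(1+r)Z$.

**Lemma 1.** *The map $\mathcal F$ has a unique fixed point $H$. If $0\preceq Z\preceq I$ and $\operatorname{dist}(Z,\mathcal F(Z))\le r\le\frac1{2(1+L)}$, then $\operatorname{dist}(Z,H)\le2(1+L)r$.*

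*Proof.* If $Z\preceq(1+r)Z'$ and $Z'\preceq I$, then $1+\Phi Z\Phi^*\preceq(1+\theta r)(1+\Phi Z'\Phi^*)$. Hence $\mathcal F(Z)\preceq(1+\theta r)\mathcal F(Z')$, so $\mathcal F$ contracts $\operatorname{dist}$ by $\theta$. Its iterates converge in norm to a unique fixed point. Finally, $q=\operatorname{dist}(Z,H)$ is finite and satisfies $1+q\le(1+r)(1+\theta q)$, which gives the bound. □

Put $\Gamma=(1+\Phi H\Phi^*)^{-1}$, $T=T(H)$, $\tilde T=H^{1/2}TH^{1/2}$ and $\mathcal S(X)=P\,\mathbb E\tilde TX\tilde T$. Since $\|\tilde T\|\le\theta$ and $P\,\mathbb E\tilde T\preceq I$, we have $\mathcal S(I)\preceq\theta I$. The map $\mathcal S$ is positive and self-dual, so it contracts the operator and trace norms of self-adjoint operators by $\theta$. With $\tilde V=H^{-1/2}VH^{-1/2}$, equation (5) reads
$$(1-\mathcal S)\tilde V=PH^{1/2}\,\mathbb E[\Psi\Psi^*]\,H^{1/2}.\tag{10}$$
Its unique solution is given by the Neumann series.

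### A.3 TENSOR POWERS OF THE POSTERIOR COVARIANCE

**Lemma 2.** *For $n\ge P-2$ and $1\le k\le4$, we have $\mathbb EG_n^{\otimes k}\preceq CU^{\otimes k}$ and $\mathbb EG_nWG_n\preceq CU$.*

*Proof.* Write $A=A_{x^{(n+1)}}$. By independence, (8) and exchangeability,
$$\begin{aligned}P\,\mathbb E\big[G_n\bar AG_n\otimes G_n^{\otimes(k-1)}\big]&\preceq P(1+L)^{k+1}\,\mathbb E\big[G_{n+1}AG_{n+1}\otimes G_{n+1}^{\otimes(k-1)}\big]\\&\preceq\frac P{n+1}(1+L)^{k+1}\,\mathbb EG_{n+1}^{\otimes k}.\end{aligned}$$
Now use $G_{n+1}\preceq G_n$ and $G_n^2\preceq G_n$. With $c=1+2(1+L)^{k+1}$, we get
$$\mathbb E\big[G_nWG_n\otimes G_n^{\otimes(k-1)}\big]\preceq c\,\mathbb EG_n^{\otimes k}.$$
Expanding $(G_n-cU)W(G_n-cU)\succeq0$ gives $2cG_n\preceq G_nWG_n+c^2U$. Tensor this with $G_n^{\otimes(k-1)}$ and average. The result is $\mathbb EG_n^{\otimes k}\preceq c\,U\otimes\mathbb EG_n^{\otimes(k-1)}$. Induction proves the first claim. The last display with $k=1$ then proves the second. □

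For any random $u\in L^2(\gamma)$, which may depend on $x$ and the training set, it follows that
$$\|W^{1/2}P\,\mathbb E[G'\Phi^*u]\|^2\le CP\,\mathbb E\|u\|^2,\qquad \|W^{1/2}\mathbb E(G'-G)W^{1/2}\|\le C/P.\tag{11}$$
For the first bound, pair with a unit vector $v$, apply Cauchy–Schwarz, and use $P\,\mathbb E\|\Phi G'W^{1/2}v\|^2\le C$. The second follows from (8). Operator Jensen and Lemma 2 also give $U\preceq\bar G\preceq CU$.

### A.4 FLUCTUATIONS AND STABILITY

**Lemma 3.** *For $Y$ independent of the training set and of $z$, and $n\ge P-2$,*
$$P\,\mathbb E(\operatorname{tr}YG_nA_zG_n)^2\le C\sqrt{P\eta\tau_Y}.\tag{12}$$
*Moreover, $\mathbb E(\operatorname{tr}Y(G-\bar G))^2\le C\sqrt{P\eta\tau_Y}$ and $\mathbb E\|\Phi(G'-\bar G)\Phi^*\|_{\rm HS}^2\le C\eta$.*

*Proof.* For (12), use (9), Cauchy–Schwarz for the positive form $\mathbb EG_n^{\otimes4}$, and Lemma 2.

For a Hilbert-valued linear map $F$, the Efron–Stein inequality gives
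$$\mathbb E\|F(G'-\bar G)\|^2\le P\,\mathbb E\|F(G_{P-2}-G')\|^2.$$
By (8), $0\le\operatorname{tr}Y(G_n-G_{n+1})\le\operatorname{tr}YG_nA_zG_n$ with $z=x^{(n+1)}$. So (12) controls both the Efron–Stein sum and the increment $G'-G$, proving the second claim. For the third, take $Y=A_x$ and bound the Hilbert–Schmidt norm of each positive increment by its trace. □

**Lemma 4.** $\|\bar G-H\|_W^2\le CP\eta$.

*Proof.* **Step 1: the residual.** Exchangeability and (8) give $I=\mathbb EG+P\,\mathbb E[G'\Phi^*\hat\Gamma\Phi]$. With $\bar\Gamma=(1+\Phi\bar G\Phi^*)^{-1}$, it follows that
$$\mathcal R:=\bar G\,\mathcal F(\bar G)^{-1}-I=\mathbb E(G'-G)+P\,\mathbb E[G'\Phi^*(\bar\Gamma-\hat\Gamma)\Phi].$$
By (8) and Lemma 2 with $k=2$,
$$\|\mathbb E(G'-G)\|_W^2\le\|\mathbb EG'\bar AG'\|_W^2\le C\operatorname{tr}(\bar AU\bar AU)\le C\sqrt{\tau_A}\le C\eta.$$
The resolvent identity and Lemma 3 give $\mathbb E\|\bar\Gamma-\hat\Gamma\|_{\rm HS}^2\le C\eta$. Applying (11) column by column, we obtain $\|W^{1/2}\mathcal RW^{-1/2}\|_{\rm HS}^2\le CP\eta$.

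**Step 2: convexity.** Let $Z=H^{-1/2}\bar GH^{-1/2}$ and $X=\log Z$. Then $C^{-1}I\preceq Z\preceq CI$. Both $I-H$ and $I-\bar G$ lie between $0$ and $P\bar A$, so $X$ is trace class. For $r\in[0,1]$, define
$$H_r=H^{1/2}Z^rH^{1/2},\qquad \Theta_r=H^{1/2}\mathcal F(H_r)^{-1}H^{1/2},\qquad \psi(r)=\operatorname{tr}[X(Z^r\Theta_r-I)].$$
We have $\psi(0)=0$. By Step 1, $\psi(1)=\operatorname{tr}[XH^{-1/2}\mathcal RH^{1/2}]\le C\sqrt{P\eta}\,\|X\|_{\rm HS}$.

Put $N=Z^{r/2}H^{1/2}T(H_r)H^{1/2}Z^{r/2}$. Differentiating gives
$$\psi'(r)=\operatorname{tr}[X^2Z^{r/2}\Theta_rZ^{r/2}]-P\,\mathbb E\operatorname{tr}[XNXN].$$
Since $\|\Phi H_r\Phi^*\|\le C$, we have $\|N\|\le1-1/C$ and $\Theta_r\succeq I/C$. Also $P\,\mathbb EN\preceq Z^{r/2}\Theta_rZ^{r/2}$ and $\operatorname{tr}[XNXN]\le\|N\|\operatorname{tr}[X^2N]$. Therefore $\psi'(r)\ge\|X\|_{\rm HS}^2/C$, and so $\|X\|_{\rm HS}\le C\sqrt{P\eta}$. Finally, $\|\bar G-H\|_W\le C\|Z-I\|_{\rm HS}\le C\|X\|_{\rm HS}$. □

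Write $\Delta=\Phi(G'-H)\Phi^*$. Since $\bar A\preceq W/P$, Lemmas 3 and 4 imply
$$\mathbb E\|\Phi(\bar G-H)\|_{\rm HS}^2\le C\eta,\qquad \mathbb E\|\Delta\|_{\rm HS}^2\le C\eta,\qquad \|\Delta\|\le L.\tag{13}$$
Cauchy–Schwarz in $\mathcal H^{\otimes4}$ gives $\mathbb E(\operatorname{tr}YX)^2\le\sqrt{\tau_Y}\|X\|_W^2$ for fixed $X$. As $P\eta\ge1$, we also have
$$\mathbb E(\operatorname{tr}Y(G-H))^2\le CP\eta\sqrt{\tau_Y}.\tag{14}$$

### A.5 MEAN PREDICTOR

**Lemma 5.** *For a bounded source $b_x\in\mathcal H$, put $\bar f=G\sum_nb_{x^{(n)}}$, $m=PH\,\mathbb E[(I-TH)b]$ and $\Psi=b-T(Hb+m)$. Then*
$$\tfrac1P\|W^{1/2}(\mathbb E\bar f-m)\|^2\le C\,\mathbb E\|\Phi(G'-H)\Psi\|^2+C\|m\|^2/P^3.$$

*Proof.* The definitions give $P\,\mathbb E\Psi=m$ and $(I+AH)\Psi=b-Am$. Hence
$$\bar f-m=G\Big[\sum_n(I+A_{x^{(n)}}H)\Psi_{x^{(n)}}-m\Big].$$
For $x=x^{(P)}$, (8) gives $G(I+AH)=G'-G'\Phi^*\hat\Gamma\Phi(G'-H)$. Therefore
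$$\mathbb E\bar f-m=\mathbb E(G'-G)m-P\,\mathbb E[G'\Phi^*\hat\Gamma\Phi(G'-H)\Psi].$$
Apply (11). □

If $b=\Phi^*e$ with $e=e_x\in L^2(\gamma)$, then $\Psi=\Phi^*\Gamma\rho$, where $\rho=e-\Phi m$. In this case $m$ minimizes $\|f\|^2+P\,\mathbb E\langle e-\Phi f,\Gamma(e-\Phi f)\rangle$. So for every $f$,
$$\|m\|^2+\frac P{1+L}\mathbb E\|\rho\|^2\le\|f\|^2+P\,\mathbb E\|e-\Phi f\|^2.\tag{15}$$

**Proof of Theorem 1.** Take $e=\epsilon_i$. Equation (15) with $f=0$ gives $\mathbb E\|\rho_i\|^2\le C$, and hence $\delta_{\mathcal I}\le C$. Applied to $e=\sum_it_i\epsilon_i$, it gives $\|\sum_it_im_i\|^2\le P|t|^2$, because the $\epsilon_i$ are orthonormal.

Let $O$ be a random operator with $\|O\|\le C$ and $\mathbb E\|O\|_{\rm HS}^2\le C\eta$. We claim that
$$\operatorname{avg}\mathbb E\|O\rho_i\|^2\le C\delta_{\mathcal I}.\tag{16}$$
First, $\mathbb E\|O\epsilon_i\|^2\le C\eta$. Next, the weight $w(x)=\mathbb E[\|O\|^2\mid x]/C$ in (7) gives $\operatorname{avg}\mathbb E\|O\Phi m_i\|^2\le C\omega_{\mathcal I}$. Alternatively, $\sum_i\|O\Phi m_i\|^2\le LP\|O\|_{\rm HS}^2$. These bounds prove (16). Now use Lemma 5, (13) and (16) with $O=\Delta\Gamma$. □

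**Proof of Corollary 3.** Gaussian integration by parts gives $E_x^*\epsilon_i=\sqrt\beta\,\mathbb E_\epsilon\partial_i\varphi_{x_\epsilon}$. By dominated convergence in $\mathcal H$, $s_i^0$ exists and equals $\mathbb E\bar f$ in Lemma 5 with $\beta=0$ and $b_x=-\partial_i\varphi_x$. For this source,
$$m(y)=-P\,\mathbb E_x\Big[\partial_{x_i}h(y,x)-h(y,x)\frac{\partial_iR_x}{2(1+R_x)}\Big].$$
Since $p\,h(y,\cdot)$ and its $i$th derivative are integrable, integration by parts shows that $m=s_i^*$. Also $\|m\|\le CP\Lambda$.

We have $\Phi(G'-H)\Psi=\Phi(G'-H)b-\Delta\Gamma\Phi(Hb+m)$. By (13) and Cauchy–Schwarz, the second term has mean square at most $C\sqrt\eta(\Lambda^2+\|m\|_4^2)$. For the first term, (13) gives $\mathbb E\|\Phi(\bar G-H)b\|^2\le C\eta\Lambda^2$. With $n=P-2$, Efron–Stein and (12) give
$$\begin{aligned}\mathbb E\|\Phi(G'-\bar G)b\|^2&\le P\,\mathbb E\big[\|\Phi_xG_n\Phi_z^*\|_{\rm HS}^2\|\Phi_zG_nb_x\|^2\big]\\&\le C\sqrt\eta\,\big(P\,\mathbb E\|\Phi_zG_nb_x\|^4\big)^{1/2}\le C\sqrt\eta\,\Lambda^2.\end{aligned}$$
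The last step uses $\|\Phi_zG_nb_x\|^2\le L\Lambda^2$ and Lemma 2. Lemma 5 finishes the proof. □

### A.6 POSTERIOR VARIANCE

**Proof of Theorem 2(a).** Apply Lemma 3 with $Y=A_x$ and with $Y=\varphi_y\varphi_y^*$. This bounds the two mean square fluctuations around $\bar G$ by $C\eta$ and $C\sqrt{\eta\eta_*}$. In both cases the squared bias is at most $L\,\mathbb E\|\Phi(\bar G-H)\|_{\rm HS}^2\le C\eta$. Jensen's inequality bounds $\mathcal E$ by the pointwise error.

For the lower bound, let $q(x,z)=\mathbb E_D\operatorname{tr}[A_xG'\Phi_z^*\hat\Gamma_z\Phi_zG']$. The centered conditional expectations given single samples are orthogonal. So (8) gives
$$\operatorname{Var}_D\operatorname{tr}(A_xG)\ge P\operatorname{Var}_zq(x,z).$$
By Jensen, $q\ge(1+L)^{-1}\|\Phi_z\bar G\Phi_x^*\|_{\rm HS}^2$. Since $\bar G\succeq U$, (9) yields $\mathbb Eq^2\ge\tau_A/(1+L)^2$. Lemma 2 gives $\mathbb E_zq\le C/P$. Thus
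$$\mathbb E_x\operatorname{Var}_D\operatorname{tr}g_x\ge\frac{\eta-1/P}{(1+L)^2}-\frac CP.$$
The left side is a lower bound for the error of every deterministic prediction. □

### A.7 VARIANCE ACROSS DATASETS

**Proof of Theorem 2(b).** Scalar estimates below are averaged over $i\in\mathcal I$. We omit $i$ and write $\delta=\delta_{\mathcal I}$. Fix a function $0\le\chi\le1$ and put $Y=P\,\mathbb E[\chi(y)\varphi_y\varphi_y^*]\preceq W$. We will prove
$$\tfrac1P\big|\mathbb E\langle\bar f-m,Y(\bar f-m)\rangle-\operatorname{tr}YV\big|\le C\delta^{1/4}\sqrt{\log P}.\tag{17}$$
This suffices. Take $\chi$ to be the indicator of each sign of the pointwise error, and remove the squared bias using Theorem 1.

**Step 1: perturbing the prior.** For $0\le t\le t_0=\frac1{2(1+L)^2}$, replace the prior precision $I$ by $I+tY$. Mark the resulting operators by a subscript $t$, and keep $m$ and $\rho$ unchanged. After conjugation, this is the general model with observations $\Phi(I+tY)^{-1/2}$. By (9), its overlap is at most $\eta$. Since $W\preceq W+tY\preceq2W$, the bounds (11) hold for $G_t',G_t$. Also $\mathbb E\|\hat\Gamma_t-\Gamma_t\|_{\rm HS}^2\le C\eta$ by (13). Hence (16) gives
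$$\mathbb E\|(\hat\Gamma_t-\Gamma_t)\rho\|^2\le C\delta.\tag{18}$$

We have $H_t^{-1}=\mathcal F(H_t)^{-1}+tY$, so Lemma 1 gives $\operatorname{dist}(H_t,H)\le Ct$. Thus $\|\Gamma_t-\Gamma\|\le Ct$ and
$$\Gamma_t-\Gamma=\Gamma\Phi(H-H_t)\Phi^*\Gamma+O(t^2)$$
in operator norm. Subtracting the two fixed-point equations gives
$$(1-\mathcal S)\big[H^{-1/2}(H-H_t)H^{-1/2}\big]=tH^{1/2}YH^{1/2}+O(t^2).$$
Pair this with $\tilde V$, and use (10) and $\operatorname{tr}\tilde V\le CP$. We obtain
$$\mathbb E\langle\rho,(\Gamma_t-\Gamma)\rho\rangle=\tfrac tP\operatorname{tr}YV+O(t^2).\tag{19}$$

**Step 2: the fluctuation vector.** Write $\Phi_k,\rho_k$ for the values at $x^{(k)}$. Let $\zeta_n=\sum_{k\le n}\Phi_k^*\rho_k-m$ and $\xi_{n,t}=G_{n,t}\zeta_n$. Put $\xi_t=\xi_{P,t}$ and $\xi_t'=\xi_{P-1,t}$, so that $\xi_0=\bar f-m$. By (8),
$$\xi_t-\xi_t'=G_t'\Phi^*\hat\Gamma_t(\rho-\Phi\xi_t'),\qquad \rho-\Phi\xi_t=\hat\Gamma_t(\rho-\Phi\xi_t'),\tag{20}$$
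and likewise for any consecutive sample sizes. Pairing $G_{n,t}^{-1}\xi_{n,t}=\zeta_n$ with $\xi_{n,t}$ and applying Cauchy–Schwarz gives
$$\|\xi_{n,t}\|^2+\sum_{k\le n}\|\Phi_k\xi_{n,t}\|^2\le\|m\|^2+\sum_{k\le n}\|\rho_k\|^2.$$
Use this at $n$ and $n+1$, with exchangeability and the second identity in (20). It yields $\mathbb E\|W^{1/2}\xi_{n,t}\|^2\le CP$ for $n=P-1,P$.

Since $m=P\,\mathbb E\Phi^*\Gamma\rho$, we have
$$\mathbb E\xi_t=P\,\mathbb E[G_t'\Phi^*(\hat\Gamma_t-\Gamma)\rho]+\mathbb E(G_t'-G_t)m.$$
Equations (11), (18) and (20) now give
$$\|W^{1/2}\mathbb E(\xi_t-\xi_t')\|^2\le C/P,\qquad \|W^{1/2}\mathbb E\xi_t'\|^2\le CP(\delta+t^2).\tag{21}$$

**Step 3: an energy identity.** Let $Q_t=\langle\zeta_P,G_t\zeta_P\rangle$. By exchangeability, $\mathbb EQ_t=P\,\mathbb E\langle\rho_P,\Phi_P\xi_t\rangle-\langle m,\mathbb E\xi_t\rangle$. Insert (20) and $m=P\,\mathbb E\Phi^*\Gamma\rho$ to get
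$$\begin{aligned}\tfrac1P\mathbb EQ_t={}&\mathbb E\langle\rho,(1-\Gamma_t)\rho\rangle-\mathbb E\langle(\hat\Gamma_t-\Gamma_t)\rho,\rho-\Phi\xi_t'\rangle\\&+\mathbb E\langle(\Gamma_t-\Gamma)\rho,\Phi\,\mathbb E\xi_t'\rangle-\tfrac1P\langle m,\mathbb E(\xi_t-\xi_t')\rangle.\end{aligned}$$
By (18) and Step 2, the last three terms are $O(\sqrt\delta+t^2)$. The resolvent identity gives
$$Q_0-Q_t=t\langle\xi_0,Y\xi_0\rangle-t^2\langle Y\xi_0,G_tY\xi_0\rangle.$$
Together with (19), this bounds the left side of (17) by
$$C\sqrt\delta/t+Ct+\tfrac tP\,\mathbb E\big[\|W^{1/2}GW^{1/2}\|\,\|W^{1/2}\xi_0\|^2\big].\tag{22}$$

**Step 4: the remainder.** We use the Bernstein inequality of Hsu et al. (2012). Let $Z_n\preceq bI$ be independent centered symmetric matrices with $\|\sum\mathbb EZ_n^2\|\le\sigma^2$ and $\operatorname{tr}\sum\mathbb EZ_n^2\le k\sigma^2$. Then for $u>0$,
$$\Pr\Big[\lambda_{\max}\Big(\sum Z_n\Big)>\sqrt{2\sigma^2u}+bu/3\Big]\le\frac{ku}{e^u-u-1}.$$
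Finite-dimensional compression extends this to $\mathcal H$.

Take $u=6\log P$, $r=16(1+L)u$ and
$$Z_n=(r+P\bar A)^{-1/2}(\bar A-A_{x^{(n)}})(r+P\bar A)^{-1/2}.$$
The hypotheses hold with $b=\sigma^2=L/r$ and $k=P$. So with probability at least $1-CP^{-2}$ we have $\sum Z_n\preceq I/2$, which implies $W\preceq(1+r)G^{-1}$. On the remaining event, the product in (22) is at most $CP^3$, because $\|\bar f\|^2,\|m\|^2\le P$. Its expectation is therefore at most $CP\log P$. Choosing $t=\min\{t_0,\delta^{1/4}/\sqrt{\log P}\}$ proves (17). □

## B THE RIDGE THRESHOLD

### B.1 ESTIMATES ON ONE CLOUD

Elements of $\mathcal H$ have the form $f(y)=\sum_n\langle F_n,y^{\otimes n}\rangle$ with $F_n$ symmetric. Their norm is $\|f\|^2=\sum_nd^n|F_n|^2/\alpha_n$, where $|\cdot|$ is the Euclidean tensor norm. Cauchy–Schwarz gives
$$|\nabla^lf(y)|^2\le d^{-l}\|f\|^2\sum_{n\ge l}n^{2l}\alpha_n(|y|^2/d)^{n-l}.\tag{23}$$
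For fixed $l$ and large $d$, the sum has bounded second moment on every cloud with $|x|^2\le ad$. In particular $\|E_x\|_{\rm HS}\le C$, so (1), (3) and (4) are well defined.

Let $\Pi_l$ project onto Hermite degree $l$ in $L^2(\gamma)$. The Hermite expansion and (23) give
$$\|\Pi_lE_xf\|^2=\frac{\beta^l}{l!}|\mathbb E_\epsilon\nabla^lf(x_\epsilon)|^2,\qquad \|\Pi_{\ge l}E_xf\|^2\le\frac{\beta^l}{l!}\mathbb E_\epsilon|\nabla^lf(x_\epsilon)|^2\le C_ld^{-l}\|f\|^2.\tag{24}$$
Assume $1/P\le\kappa^2\le1$ through Section B.3. Put $l_0=\lceil a\rceil$, so that $d^{-l_0}\le\kappa^2$, and let $\Omega=\sum_l(\kappa^2+d^{-l})\Pi_l$. Using (24) for $l\le l_0$ gives $\|\Omega^{-1/2}E_x\|\le C$.

Split $\mathcal H=\mathcal H^{\rm lo}\oplus\mathcal H^{\rm hi}$ into degrees at most $j=\lceil40a\rceil$ and degrees above $j$. Define the *reduced model* on $\mathcal H^{\rm lo}$ by
$$\Sigma_x=\kappa^2+E_x^{\rm hi}E_x^{{\rm hi}*},\qquad \Phi_x=\Sigma_x^{-1/2}E_x^{\rm lo},\qquad e_x=\Sigma_x^{-1/2}\epsilon_i.$$
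Then $\kappa^2I\preceq\Sigma_x\preceq C\Omega$.

**Lemma 6.** $\|\Phi_x\|\le C$ *on the support of $\mu$, uniformly in $\kappa$.*

*Proof.* Let $t(y)=x\cdot y/|x|^2$ and $q=1-(1-t^{j+1})^{l_0}$. On polynomials of bounded degree, multiplication by $t$ has norm at most $C\sqrt d/|x|\le C$. Hence for $f\in\mathcal H^{\rm lo}$ we have $qf\in\mathcal H^{\rm hi}$ and $\|qf\|\le C\|f\|$.

On the cloud, $t-1$ is centered Gaussian with variance at most $C/d$. With (23) for $l=0$, this gives $\|E_x((1-q)f)\|^2\le Cd^{-l_0}\|f\|^2\le C\kappa^2\|f\|^2$. Therefore
$$\|\Phi_xf\|\le\|qf\|+\kappa^{-1}\|E_x((1-q)f)\|\le C\|f\|.\qquad\square$$

### B.2 REMOVING THE HIGH DEGREES

By tensorization, $\mu_\beta$ has Poincaré constant at most $2a$. It is centered, so its linear forms satisfy $\mathbb E(v\cdot y)^{2n}\le C_n|v|^{2n}$. Thus $u=y\cdot y'/d$ obeys $\mathbb Eu^{2n}\le C_nd^{-n}$. Also $|K^{\rm hi}|\le C|u|^{j+1}e^{a|u|}$ and $\mathbb Ee^{4a|u|}\le C$. For large $d$ we conclude that
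$$\varsigma:=\big(\mathbb EK^{\rm hi}(y,y')^2\big)^{1/2}\le Cd^{-(j+1)/2}\le d^{-20a}.$$

**The posterior.** Stack the training restrictions into $\mathbf E:\mathcal H\to L^2(\gamma)^P$. Then
$$g(y,y)=K(y,y)-\langle\mathbf E\varphi_y,(\kappa^2+\mathbf E\mathbf E^*)^{-1}\mathbf E\varphi_y\rangle,\qquad \bar f_i(y)=\langle\mathbf E\varphi_y,(\kappa^2+\mathbf E\mathbf E^*)^{-1}(\epsilon_i,\dots,\epsilon_i)\rangle.$$
Delete $\mathbf E\varphi_y^{\rm hi}$ and the off-diagonal blocks of $\mathbf E^{\rm hi}\mathbf E^{{\rm hi}*}$. These expressions become $K^{\rm hi}(y,y)+g^{\rm red}(y,y)$ and $\bar f_i^{\rm red}(y)$. The deleted objects have mean square norms at most $P\varsigma^2$ and $P^2\varsigma^2$. Both inverses have norm at most $P$, and $\|\mathbf E\|^2\le CP$. So each expression changes by at most $CP^4\varsigma$ in root mean square.

**The prediction.** Let $H^\sharp=H^{\rm red}\oplus I$, and let $\mathcal F$ be the map of the full model, for which $L\le CP$. The low-degree block of $\mathcal F(H^\sharp)^{-1}-(H^\sharp)^{-1}$ vanishes. Since $\|\mathbb EE_x^{{\rm hi}*}E_x^{\rm hi}\|\le\varsigma$, the other blocks have norm at most $CP^2\sqrt\varsigma$. Both inverses dominate $I$, so Lemma 1 gives $\operatorname{dist}(H,H^\sharp)\le CP^3\sqrt\varsigma$.

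Replacing $H$ by $H^\sharp$ throughout (4) therefore changes $m_i$ by at most $CP^5\sqrt\varsigma$ in $\mathcal H$. The result has low-degree part $m_i^{\rm red}$ and high-degree part of norm at most $P^2\sqrt\varsigma$. All these errors are $O(1/P)$, so it suffices to prove (a) and (b) for the reduced model.

### B.3 PROOF OF THEOREM 4(a) AND (b)

All notation now refers to the reduced model. Lemmas 1–5 apply by Lemma 6.

For a centered vector-valued polynomial $F$, apply the Poincaré inequality to $F$ and to $|F|^2$. This gives
$$\|F\|_4^4\le4a^2\|\nabla F\|_4^4+8a\|F\|_4^2\|\nabla F\|_4^2,$$
so $\|F\|_4\le C\|\nabla F\|_4$. Let $Jf=(\mathbb E\nabla^lf(y))_{l\le j}$, and let $\Omega$ act on its $l$th block as $\kappa^2+d^{-l}$. Iterating the preceding bound gives the first inequality below, also for vector-valued polynomials of degree at most $j$. The other two follow from (24), Jensen and $\Sigma_x\preceq C\Omega$:
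$$\|f\|_4\le C|Jf|,\qquad |Jf|\le C\|f\|_2,\qquad \bar A\succeq J^*\Omega^{-1}J/C.\tag{25}$$

It follows that $N=JUJ^*$ satisfies $\operatorname{tr}N\le C$ and $N\preceq C\Omega/P$. Hence $\|N\|_{\rm HS}^2\le\frac CP\operatorname{tr}\Omega N$. Blocks with $d^{-l}\le\kappa^2$ contribute at most $C\kappa^2$ to $\operatorname{tr}\Omega N$. Every other block has dimension at most $d^l$ and contributes at most $Cd^ld^{-2l}/P\le C\kappa^2$.

Apply the first inequality of (25) to each argument of $U(y,y')$. With $Y=\varphi_y\varphi_y^*$, we obtain
$$\tau_Y=\mathbb EU(y,y')^4\le C\|N\|_{\rm HS}^4\le C\kappa^4/P^2.$$
Since $A_x\preceq\kappa^{-2}\mathbb E_\epsilon\varphi_{x_\epsilon}\varphi_{x_\epsilon}^*$, we have $\tau_A\le\kappa^{-8}\tau_Y$. Thus $P\eta\le C\kappa^{-4}$. Equation (14) gives $\mathbb E(g(y,y)-h(y,y))^2\le C/(P\kappa^2)$, proving (a).

For (b), equation (25) implies $\|f\|_4^2\le C\langle f,\bar Af\rangle$. Taking $f=0$ in (15) gives $\|m\|^2\le P\kappa^{-2}$ and $\|m\|_4^2\le C\kappa^{-2}$. Since $\|\rho\|\le\kappa^{-1}(1+\|E_xm\|)$, we get $(\mathbb E\|\rho\|^4)^{1/2}\le C\kappa^{-4}$. Put $w=\mathbb E_D\bar f_i-m_i$. Lemma 5 and (13) give
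$$\|w\|_2^2\le C\langle w,\bar Aw\rangle\le C\,\mathbb E\|\Delta\Gamma\rho\|^2+C/P\le C\sqrt\eta\,\kappa^{-4}\le C\kappa^{-6}P^{-1/2}.$$

Now let $P\ge d$, and take $f(y)=y_i/\sqrt\beta$ in (15). Then $\|f\|^2\le Cd$, and $e-\Phi f=-(x_i/\sqrt\beta)\Phi\mathbf 1$ has bounded mean square. Hence $\mathbb E\|\rho\|^2\le C$, and so $\langle w,\bar Aw\rangle\le C$.

If $\mu$ is symmetric, reflection invariance and uniqueness in Lemma 1 show that $w$ is odd. The $l=0$ block of $Jw$ then vanishes, so (25) gives $\|w\|_2^2\le C(\kappa^2+1/d)$. The smaller of the two bounds is at most $Cd^{-1/8}$. □

### B.4 PROOF OF THEOREM 4(c)

We return to the full model. Constants here are absolute, and $\beta\le1$. Identify the quadratic subspace $\mathcal H_2$ isometrically with symmetric matrices through $f(y)=y\cdot My/d$. Let $\mathcal H'$ be its orthogonal complement. For $f\in\mathcal H'$, the sum in (23) omits $n=2$ and so carries a factor $\beta$.

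**The true variance.** Choose a subspace of dimension $d/4$ orthogonal to the training set. Let $w$ be the projection of the probe $y$ onto it, and take $f(z)=(w\cdot z)^2/(d|w|^2)$. Then $\|f\|=1$, and $f$ has mean square $3\beta^2/d^2$ on each training cloud. Hence $\langle f,G^{-1}f\rangle=1+3P^2/d^2=43/16$. By Cauchy–Schwarz, $g(y,y)\ge\frac{16}{43}|w|^4/d^2$. Since $\mathbb E_y|w|^2\ge d/4$, we get $\mathbb E_yg(y,y)\ge1/43$.

**The predicted variance.** By uniqueness, $H$ commutes with rotations. Its compression to $\mathcal H_2$ is therefore a scalar $\sigma$ on traceless matrices. So for $v=v_2+v'\in\mathcal H_2\oplus\mathcal H'$,
$$\langle v,Hv\rangle\le\tfrac54\big(\sigma\|v_2\|^2+(\operatorname{tr}v_2)^2/d\big)+5\|v'\|^2.\tag{26}$$
Taking $v=\varphi_y$ gives $\mathbb E_yh(y,y)\le C(\sigma+1/d+\beta)$. It remains to bound $\sigma$.

Let $M$ be traceless with $\|M\|=1$. For any square-integrable family $w_x\in L^2(\gamma)$,
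$$\sigma=\langle M,HM\rangle\le\|M-P\,\mathbb EE_x^*w_x\|^2+P\,\mathbb E\langle w_x,(\kappa^2+h_x)w_x\rangle.\tag{27}$$
To see this, write $\langle M,HM\rangle=\sup_f\{2\langle M,f\rangle-\langle f,H^{-1}f\rangle\}$ and insert (3). Then use $\langle u,S^{-1}u\rangle\ge2\langle w_x,u\rangle-\langle w_x,Sw_x\rangle$ with $S=\kappa^2+h_x$ and $u=E_xf$.

Choose $w_x(\epsilon)=\frac2{3\sqrt\beta}\,\epsilon\cdot Mx$, so that $P\kappa^2\mathbb E\|w_x\|^2\le\beta$. The vector $v=E_x^*w_x$ represents the functional $f\mapsto\frac23\mathbb E_\epsilon[Mx\cdot\nabla f(x_\epsilon)]$. Thus $v_2=\frac2{3d}(Mxx^\top+xx^\top M)$. Using $\mathbb Exx^\top=I$ and $\mathbb E(x\cdot Mx)^2\le2$, we find
$$P\,\mathbb Ev_2=M,\qquad P\,\mathbb E\|v_2\|^2\le\tfrac23(1+2/d),\qquad P\,\mathbb E(\operatorname{tr}v_2)^2/d\le C/d^2.$$
Equation (23) with $l=1$ gives $P\,\mathbb E\|v'\|^2\le C\beta$. By the divergence theorem,
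$$\mathbb E[x\cdot M\nabla f(x_\epsilon)]=\mathbb E\langle M,\nabla^2f(b+\sqrt\beta\epsilon)\rangle,$$
where $b$ is uniform in the ball of radius $\sqrt d$. So (23) with $l=2$ gives $\|P\,\mathbb Ev'\|^2\le C\beta$.

Inserting these estimates into (26) and (27) yields
$$\sigma\le\tfrac56(1+2/d)\,\sigma+C(\beta+d^{-2}).$$
For large $d$, it follows that $\mathbb E_yh(y,y)\le C(\beta+1/d)$. This is at most $1/100$ when $\beta$ is small and $d$ is large. □

## C THE OVERLAP OF THE ERF KERNEL

**Proof of Proposition 5.** Take $\kappa=1$. Let $K^{(2)}=\frac{2c}\pi\arcsin(\hat y_\parallel\cdot\hat y_\parallel')$ and $K^{(1)}=K-K^{(2)}$. Both kernels are positive semidefinite, since the Taylor coefficients of $\arcsin$ are nonnegative. Regard kernels as operators on $L^2(\mu_\beta)$, so that $U=K(1+PK)^{-1}$. Define $U^{(1)}$ and $U^{(2)}$ likewise.

Operator monotonicity gives $0\preceq U-U^{(1)}\preceq I/P$. Also
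$$\operatorname{tr}U=\sum_{j=1}^2\operatorname{tr}\big[K^{(j)}(1+PK)^{-1}\big]\le\operatorname{tr}U^{(1)}+\operatorname{tr}U^{(2)}.$$
As $|U-U^{(1)}|\le2L$ pointwise, we get $P\,\mathbb E(U-U^{(1)})(y,y')^4\le4L^2\operatorname{tr}U^{(2)}$. By (9), $\mathbb EU^{(1)}(y,y')^4\le\mathbb EK^{(1)}(y,y')^4$. Hence
$$\eta_*\le1/P+8P\,\mathbb EK^{(1)}(y,y')^4+C\operatorname{tr}U^{(2)}.$$

**Transverse part.** Concavity of $1-|t|$ gives $|\arcsin t'-\arcsin t|\le2|t'-t|/\sqrt{1-|t|}$. Put $w=\sqrt{d/(d+2|y|^2)}$, and define $w'$ likewise. Then $1-|\hat y_\parallel\cdot\hat y_\parallel'|\ge ww'$ and $\hat y_\perp\cdot\hat y_\perp'=2ww'\,y_\perp\cdot y_\perp'/d$. Thus $|K^{(1)}|\le C|y_\perp\cdot y_\perp'|/d$. The moment hypothesis gives
$$\mathbb E(y_\perp\cdot y_\perp')^4\le C(B+\beta)^2\,\mathbb E|y_\perp'|^4\le C(B+\beta)^4d^2.$$

**Dominant part.** Cover the unit ball of $\mathbb R^k$ by at most $(3/r)^k$ balls of radius $r\le1$, centered in the ball. Since $\arcsin$ is $\frac12$-Hölder, each feature of $K^{(2)}$ lies within squared distance $C\sqrt r$ of the span of the features at the centers. The eigenvalues beyond the first $(3/r)^k$ therefore sum to at most $C\sqrt r$. So
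$$\operatorname{tr}U^{(2)}\le(3/r)^k/P+C\sqrt r.$$
Taking $r=P^{-2/(2k+1)}$ completes the proof. □
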